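# A Short Proof of the Minimal Cut Law for Holographic Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Zhang, Feng, Ippoliti and You on holographic shadows. At leading order in the local dimension $d$, the squared shadow norm of a Pauli operator is $d$ raised to the size of a minimal cut. On a hyperbolic tiling this is $d^k\,\mathrm{poly}(k)$ for an interval of $k$ sites. The proof writes the learning rate directly as a sum of positive terms, and finds the cut by counting the edges of the tiling in two ways. It needs no entanglement features, entropy formulas or numerical fits, and it justifies the ratio-of-averages approximation assumed in the original derivation. The companion bound for tree circuits reduces to the probability of a single event.

## I. Introduction

Classical shadow tomography [1] predicts many properties of an unknown quantum state from one set of randomized measurements. The sample cost of a Pauli operator $P$ is governed by its squared shadow norm $\|P\|^2$, which depends on the measurement scheme. On a chain of $N$ qudits of dimension $d$, no scheme brings $\|P\|^2$ below $d^k$ for all Pauli operators inside an interval of $k$ sites (Appendix A). Shallow circuits [2, 3] approach this value once their depth is matched to $k$.

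Zhang, Feng, Ippoliti and You [4] proposed hierarchical measurements that serve all $k$ at once. Their main result concerns a random tensor network (RTN) on a hyperbolic $\{p,q\}$ tiling. At leading order in $d$, the shadow norm is set by a minimal cut, which for an interval gives

$$\|P\|^2\simeq d^k\,\bar k^{\,c_{\rm eff}\ln d},\qquad \bar k=\min(k,N-k).\tag{1}$$

Their derivation assumes that an average of ratios may be replaced by a ratio of averages. It takes an Ising model for subsystem purities (entanglement features) from Ref. [5] and transforms it by an alternating sum over subsets of the support. It then identifies the bulk cut with a Rényi entropy, quotes a logarithmic entropy law [6], and fits $c_{\rm eff}$ numerically. Tree circuits are treated separately, by Weingarten calculus and a signed nonlinear recursion.

In this work we prove the result directly, in the following precise form. For a set $S$ of tensors, let $\partial S$ be the set of legs attached to exactly one tensor of $S$, dangling boundary legs included. If $P$ is supported on the set $A$ of boundary legs, put

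$$\mathsf{minC}(A)=\min\{|\partial S| : A\subseteq\partial S\},$$

and let $g$ be the number of minimizing sets. **For every fixed network and every Pauli operator,**

$$\|P\|^2=\big(g^{-1}+o(1)\big)\,d^{\,\mathsf{minC}(A)}\qquad(d\to\infty).\tag{2}$$

**For every hyperbolic $\{p,q\}$ tiling, any number of layers, and every interval of length $1\le k<N$,**

$$\frac{2}{\ln\lambda}\ln\bar k-C\;\le\;\mathsf{minC}(A)-k\;\le\;\frac{2\lfloor p/2\rfloor}{\ln\lambda}\ln\bar k+C.\tag{3}$$

Here $C$ depends only on $p$ and $q$, and $\lambda>1$ solves $\lambda+\lambda^{-1}=(p-2)(q-2)-2$.

Together these give Eq. (1), with a bounded error in the exponent of $d$ and explicit bounds on $c_{\rm eff}$. The coefficients are sharp for both tilings studied in Ref. [4]. For $\{3,7\}$ they coincide. For $\{5,4\}$ each is attained, so no single coefficient describes all intervals.

Several ingredients come from earlier work. The two-copy average of an RTN is due to Hayden *et al.* [7]. Reference [4] notes in a two-tensor example that a traceless operator removes terms from this average, and we apply that observation to the whole network. The norm of an RTN has been controlled by concentration of Gaussian polynomials [8, 9]. We instead add one tensor at a time, a device also used by Cheng [10]. Jahn, Zimborás and Eisert [11] obtained the coefficient $2/\ln\lambda$ for triangles, and averaged coefficients for other tilings, from substitution matrices. Our count treats all tilings together and bounds each individual interval. The Markov chain on Pauli strings is standard [12] and was applied to shadows in Refs. [2, 3].

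Section II fixes notation. Section III treats the tree circuit and is not needed afterwards. Section IV proves Eqs. (2) and (3), and Sec. V discusses their scope. The appendices contain complements that the main proof does not use.

## II. Review of Pauli estimation

Pauli operators are tensor products of the clock-and-shift matrices $X^iZ^j$. A measurement scheme is described by a random unnormalized snapshot $\sigma\ge0$ with $\mathbb E\,\sigma=I/d^N$, whose law is invariant under Pauli conjugation. Define

$$Y=\operatorname{Tr}\sigma,\qquad R=\frac{|\operatorname{Tr}P\sigma|^2}{Y^2}\in[0,1],\qquad w_s(P)=\mathbb E[R\,Y^s].$$

On a state $\rho$, the outcome $\sigma$ occurs with density

$$d^N\operatorname{Tr}(\rho\sigma)=\sum_Q\operatorname{Tr}(Q\rho)\operatorname{Tr}(Q^\dagger\sigma)$$

relative to this law, where $Q$ runs over Pauli operators. By Pauli invariance, only $Q=P$ contributes to the experimental mean of $\operatorname{Tr}(P\sigma)/Y$, and only $Q=I$ contributes to that of $R$. These means are therefore $w_1\operatorname{Tr}(P\rho)$ and $w_1$. So $\operatorname{Tr}(P\sigma)/(Yw_1)$ is an unbiased estimator, with mean square

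$$\|P\|^2=1/w_1(P).$$

Following Ref. [4], we call $w_1$ the Pauli learning rate. Omitting the Born weight gives $w_0$, and the ratio of averages computed in Ref. [4] is $w_2(P)/w_2(I)$. Our proof gives the same asymptotics for all three.

## III. Tree Circuit

### A. Markov chain

The circuit $U$ is a binary tree of independent Haar-random two-qudit gates. Each gate has one output measured and sends the other upward. Both outputs of the root are measured. The snapshot is $U^\dagger|z\rangle\langle z|U$ with $z$ uniform, so $Y=1$ and all $w_s$ equal one number $w$. Expanding $UPU^\dagger=\sum_Qc_QQ$ and averaging over $z$ gives

$$w=\sum_{Q\text{ diagonal}}\mathbb E|c_Q|^2 .$$

For one gate $V$ and a two-qudit Pauli operator $Q\ne I$, Schur orthogonality on the traceless matrices gives

$$\mathbb E\big[VQV^\dagger\otimes VQ^\dagger V^\dagger\big]=\frac1{d^4-1}\sum_{Q'\ne I}Q'\otimes Q'^\dagger .$$

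Hence $\mathbb E|c_Q|^2$ is the final distribution of a Markov chain started at $P$. A gate with identity input does nothing. Any other gate is *active* and outputs a uniformly random nonidentity Pauli operator. The rate $w$ is the probability of *success*, meaning that every measured factor is diagonal.

An active gate with a diagonal measured factor either *passes* a nonidentity operator upward or *stops* by sending the identity. These events have probabilities

$$a=\frac{d(d^2-1)}{d^4-1}=\frac{d}{d^2+1},\qquad b=\frac{d-1}{d^4-1}.$$

An active root has two diagonal outputs with probability $1/(d^2+1)$.

### B. Contiguous case

Let the support fill a subtree with $k\ge2$ leaves, and hence $k-1$ gates. The chain succeeds if the top gate of this subtree stops and its other gates pass. Thus $w\ge a^{k-2}b>a^k/(d+1)$, that is,

$$\|P\|^2<(d+1)\Big(d+\frac1d\Big)^k .$$

This is the tree bound of Ref. [4], with an explicit prefactor. Appendix B recovers the exact base of the exponential.

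### C. Large $d$ limit

Now let the support $A$ be arbitrary. Regard the gates as tensors and the unmeasured wires as legs. In a successful history, the set $S$ of active gates satisfies $A\subseteq\partial S$, and the passing wires join these gates into clusters.

A cluster $K$ of $n$ gates contributes a factor $a^{n-1}b$ to the probability, or $a^{n-1}/(d^2+1)$ if it contains the root. In these two cases $|\partial K|$ is $n+2$ or $n+1$, so the factor is asymptotic to $d^{-|\partial K|}$. The total exponent obeys

$$\sum_K|\partial K|\ge|\partial S|\ge\mathsf{minC}(A).$$

Equality holds exactly when $S$ is minimizing and every wire inside $S$ passes.

Each minimizing $S$ has such a history. Indeed, each of its gates has an input from $A$ or from $S$, since otherwise deleting that gate would shrink $\partial S$. Therefore $w\sim g\,d^{-\mathsf{minC}(A)}$, which is Eq. (2) for the tree.

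## IV. Holographic Circuit

### A. Construction of the network

Take a finite network of $n$ tensors, with no leg joining a tensor to itself, in which every connected component has a boundary leg. All legs have dimension $d$. Once the measured bulk indices are fixed, the tensor entries are independent standard complex Gaussians.

Let $|\psi\rangle$ be the contracted network, multiplied by $d^{-1/2}$ for each leg, and set $\sigma=|\psi\rangle\langle\psi|$. This ensemble is Pauli invariant. Each tensor obeys $\mathbb E|T\rangle\langle T|=I$, so $\mathbb E\,\sigma=I/d^N$.

### B. Pauli learning rate

By Wick's rule, $\mathbb E\,(|T\rangle\langle T|)^{\otimes2}=I+\mathrm{SWAP}$. Insert this at every tensor in $w_2=\mathbb E\operatorname{Tr}[(P\otimes P^\dagger)\sigma^{\otimes2}]$, and let $S$ be the set of tensors at which the swap is chosen. Each term factorizes over legs, with a normalization $d^{-2}$ per leg:

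- A leg in $\partial S$ closes one loop and gives $d/d^2=1/d$. For a boundary leg this uses $\operatorname{Tr}P_iP_i^\dagger=d$.
- An internal leg outside $\partial S$ closes two loops and gives $1$.
- A boundary leg outside $\partial S$ gives $|\operatorname{Tr}P_i|^2/d^2$, which is $0$ on $A$ and $1$ elsewhere.

Consequently

$$w_2(P)=\sum_{S:\,A\subseteq\partial S}d^{-|\partial S|}=\big(g+O(1/d)\big)\,d^{-\mathsf{minC}(A)}.\tag{4}$$

In particular $w_2(I)\to1$, because only the empty set has $\partial S=\emptyset$. This already proves the minimal cut law for the ratio of averages used in Ref. [4].

### C. Large $d$ limit

We next prove the step assumed in Ref. [4], that $w_0$ and $w_1$ are asymptotic to $w_2$. Let $d\ge16$ and $r=\lfloor\sqrt d\rfloor$.

List the tensors by decreasing distance from the boundary, so that each has a leg not attached to an earlier tensor. Let $\psi_j$ be the network of the first $j$ tensors, with uncontracted legs left open. Put $Y_j=\|\psi_j\|^2$ and $Y_0=1$.

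Adding tensor $j$ applies a matrix $G/\sqrt B$ to a (possibly empty) set of open legs of $\psi_{j-1}$. Here $G$ is a fresh Gaussian matrix. Its number of rows $B$ is the dimension of the new legs, which is a multiple of $d$. Condition on the earlier tensors, and write $G$ in the eigenbasis of the normalized reduced state on which it acts. If the eigenvalues are $\mu_i$, then

$$\frac{Y_j}{Y_{j-1}}=\sum_i\mu_i\,\frac1B\sum_{\alpha=1}^B|G_{\alpha i}|^2 .$$

Split the rows into groups of $d$. The ratio becomes a convex combination of copies of $\Gamma$, the mean of $d$ independent unit exponential variables. For every integer $u$ the function $y^u$ is convex on $y>0$. Applying Jensen's inequality at each step gives

$$\mathbb E\,Y^u\le(\mathbb E\,\Gamma^u)^n\le e^{8n}\qquad(|u|\le2r).$$

For the last inequality, $\mathbb E\,\Gamma^u=(d+u-1)!/[(d-1)!\,d^u]$ is a product of $|u|$ factors. Each is at most $e^{2|u|/d}$, since $|u|\le d/2$.

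For $s,t\in\{0,1,2\}$, Hölder's inequality and $R\le1$ now give

$$w_t^{\,r}\le w_s^{\,r-1}\;\mathbb E\big[R\,Y^{s+r(t-s)}\big]\le e^{8n}\,w_s^{\,r-1}.$$

Use this once with $s=2$ and once with $t=2$. Since $w_2\ge d^{-\mathsf{minC}(A)}$, we obtain

$$\Big|\ln\frac{w_s}{w_2}\Big|\le\frac{8n+\mathsf{minC}(A)\ln d}{r-1}\qquad(s=0,1).\tag{5}$$

The right side tends to zero as $d\to\infty$. With Eq. (4), this proves Eq. (2).

### D. Contiguous case

The holographic network is built by vertex inflation [6, 11] of a $\{p,q\}$ tiling with $(p-2)(q-2)>4$. Start from one tile $D_0$, and form the disk $D_{j+1}$ by adding every tile that touches $D_j$. The boundary cycles $C_j$ of these disks, which we call *rings*, are disjoint and contain all vertices. Every other edge is a *spoke* joining consecutive rings. An $l$-layer network has a tensor on each tile of $D_l$ and a leg across each edge. Its $N$ qudits sit on the edges of $C_l$.

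An interval $A$ is a path in $C_l$ with endpoints $x\ne y$. Let $L$ be the length of a shortest path from $x$ to $y$ in $D_l$ that uses no edge of $A$. Then

$$\mathsf{minC}(A)=k+L.\tag{6}$$

To see this, note that the sets $\partial S$ are the sums of tile boundaries modulo 2. In a disk, these are exactly the edge sets with even degree at every vertex. If such a set contains $A$, its remaining edges have odd degree only at $x$ and $y$, so they contain a path from $x$ to $y$. Conversely, $A$ together with any such path has even degrees.

### E. Effective central charge

It remains to estimate $L$. All implied constants below depend only on $p$ and $q$. We use two facts: each tile between consecutive rings has two spokes and $p-2$ ring edges, and each vertex of the infinite tiling has two ring edges and $q-2$ spokes.

From any vertex we can walk along its ring to a nearest inward spoke and follow that spoke. By the first fact, this takes at most $\lfloor p/2\rfloor$ steps. A *descent* repeats this move.

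*Polar coordinates.* Fix one descent from $C_l$ to $C_0$. Take its first vertex on each ring as the origin of that ring, and give its spokes the number $0$. Unroll the annulus around $D_0$ into a strip, so that the vertices of each ring and the spokes of each layer are numbered by consecutive integers. With $N_j=|C_j|$, assign to position $\nu$ on $C_j$ the angle $\nu/N_j$ modulo 1. We claim that

$$N_j=\Theta(\lambda^j),\quad\text{and an edge meeting }C_j\text{ changes the angle by }O(\lambda^{-j}).\tag{7}$$

Any spoke begins a second descent. Suppose this descent first meets $C_j$ at position $n_j$, and uses spoke number $m_j$ between $C_{j+1}$ and $C_j$. Choose its copy in the strip with $0\le n_0<p$, so that also $n_1=O(1)$. Between the two descents, count ring edges by tiles and count spokes by vertices, with signs if the descents cross:

$$(p-2)\,m_j=n_j+n_{j+1}+O(1),\qquad (q-2)\,n_j=m_{j-1}+m_j+O(1).$$

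The errors come from the at most $p/2$ edges that each descent walks along a ring. Eliminating the $m_j$ gives

$$n_{j+1}-\lambda n_j=\lambda^{-1}(n_j-\lambda n_{j-1})+O(1).$$

Since $\lambda>1$, it follows that $n_{j+1}=\lambda n_j+O(1)$, and so $n_j=O(\lambda^j)$.

The same count over whole rings has no error term. Hence $N_j=\alpha\lambda^j+\alpha'\lambda^{-j}$, where $\alpha>0$ because $N_j\ge3$ for all $j$. Thus $N_{j+1}=\lambda N_j+O(1)$ as well, and

$$\frac{n_{j+1}}{N_{j+1}}-\frac{n_j}{N_j}=O(\lambda^{-j}).$$

This proves Eq. (7) for spokes. For ring edges it is immediate.

*Lower bound.* The endpoints $x$ and $y$ are at angular distance $\bar k/N$. On a path of length $L$ between them, the $i$th vertex is at most $\min(i,L-i)$ rings below $C_l$. By Eq. (7),

$$\frac{\bar k}{N}\le\sum_{i=1}^{L}O\big(\lambda^{\min(i,L-i)-l}\big)=O\Big(\frac{\lambda^{L/2}}{N}\Big).$$

Hence $L\ge2\log_\lambda\bar k-O(1)$.

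*Upper bound.* If $N-k\le p$, the complementary arc gives $L\le p$. Otherwise let $t=\min(l,\,1+\lfloor\log_\lambda\bar k\rfloor)\ge1$. From each of $x$ and $y$, walk away from $A$ to the first inward spoke, which takes fewer than $p$ steps, and then descend $t$ rings.

By Eq. (7), each walk changes the angle by $O(\lambda^{t-l})$. The initial separation $\bar k/N$ is also $O(\lambda^{t-l})$. The walks therefore end $O(1)$ edges apart on $C_{l-t}$. Joining them along that ring gives a route avoiding $A$, so

$$L\le2\lfloor p/2\rfloor\log_\lambda\bar k+O(1).$$

With Eq. (6), the two bounds prove Eq. (3). ∎

For $\{3,7\}$ we have $\lambda=(3+\sqrt5)/2$ and $c_{\rm eff}=2/\ln\lambda\approx2.078$, close to the four-layer fit $2.029$ of Ref. [4]. This also matches their continuum relation $c_{\rm eff}=2R_{\rm AdS}$, because the rings grow as $e^{j/R_{\rm AdS}}$ with $R_{\rm AdS}=1/\ln\lambda$.

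For $\{5,4\}$ we have $\lambda=2+\sqrt3$. The coefficients in Eq. (3) are about $1.519$ and $3.037$, and they bracket the fitted value $2.154$. Appendix C shows that both are attained.

## V. Conclusion

The scaling of holographic shadows follows from the positive sum in Eq. (4) and a double count in the tiling. Jensen's and Hölder's inequalities carry the result from the ratio of averages to the true shadow norm. For trees, the Pauli Markov chain supplies the positive sum.

As in Ref. [4], the holographic law is a leading-order statement at large $d$. Appendix D adds an upper bound at fixed $d$ that is uniform in the size of the network, with base $d\,[1+O(d^{-1/2}\ln d)]$. We do not claim that the base is exactly $d$ when $k\to\infty$ at fixed $d$, and we leave its value undetermined.

## Appendix A: Optimality of the exponent

We recall the argument of Ref. [4]. Let $\tau$ be the normalized snapshot reduced to $k$ sites. The sum of $R$ over all Pauli operators on those sites is $d^k\operatorname{Tr}\tau^2\le d^k$, and the identity contributes 1. Multiply by $Y$ and average. One of the $d^{2k}-1$ other operators must have $w_1\le1/(d^k+1)$, and therefore $\|P\|^2\ge d^k+1$.

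## Appendix B: Exact base for the tree circuit

Consider a depth-$j$ subtree inside the support. Let $e_j$ and $f_j$ be the probabilities that its measured factors are all diagonal and its upward output is, respectively, the identity or not. Put $h_j=e_j/f_j$, so that $f_0=1$ and $h_0=0$. The rules of Sec. III A give

$$af_{j+1}=(af_j)^2(1+2h_j),\qquad h_{j+1}=\frac ba+\frac{h_j^2}{a(1+2h_j)}.$$

The second map is increasing on $h\ge0$ and fixes $1/(d^2-1)$. Hence $b/a\le h_j\le1/(d^2-1)$ for $j\ge1$.

For a support filling a subtree with $k=2^m$ leaves, we have $e_m\le w\le e_m+f_m$. So $w=\Theta(f_m)$, with constants depending only on $d$. Iterating the first relation yields

$$\|P\|^2=\Theta(\beta^k),\qquad \beta=\Big(d+\frac1d\Big)\prod_{j\ge1}(1+2h_j)^{-1/2^{j+1}},$$

because the factors with $j\ge m$ change $\beta^k$ by a bounded factor. For $d=2$ this gives $\beta\approx2.108$, in agreement with Table I of Ref. [4].

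## Appendix C: Sharpness for the $\{5,4\}$ tiling

Reference [4] remarks that cuts of equally long intervals vary on this tiling. We show that they reach both coefficients in Eq. (3). Let $y$ be the image of $x$ under rotation by $2\pi/5$, so that $k=N/5$ and $\log_\lambda\bar k=l+O(1)$.

If every vertex of $C_j$ has an outward spoke, each tile of the next layer has at most one inner edge, and so two or three outer edges. Each vertex of $C_{j+1}$ then has at most one inward spoke, and so an outward one. By induction this holds for all $j$. Choosing $x$ at the end of a chain of spokes from $C_0$ gives $L\le2l+1$, which attains the lower coefficient.

A vertex with no inward spoke has two outward spokes. They enclose a tile with three outer edges, whose two middle vertices again have no inward spoke. Starting at $x_0\in C_0$, let $x_{j+1}$ be such a middle vertex above $x_j$. Let $y_j$ be the rotated image of $x_j$, and let $\delta_j$ be their distance in $D_j$. We show by induction that $\delta_j\ge4j+1$, starting from $\delta_0=1$.

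Map each vertex of $C_{j+1}$ to the inner end of a nearest inward spoke, and fix $D_j$. This sends every edge of $D_{j+1}$ to an edge or a point. If a path from $x_{j+1}$ to $y_{j+1}$ enters $D_j$, the map collapses its first edge, its last edge and at least two spokes. Its length is then at least $\delta_j+4$.

Otherwise the path stays on $C_{j+1}$ and has length at least $N_{j+1}/5\ge4j+5$. This last inequality holds because the sequence $N_j/5=1,5,19,\dots$ has increasing differences. Thus $x=x_l$ gives $L\ge4l+1$, which attains the upper coefficient.

## Appendix D: A bound at finite $d$

Let $S$ be a minimizing set, and view it as a network of its own with boundary legs $\partial S$. Averaging over the tensors outside $S$ turns $\operatorname{Tr}P\sigma$ and $Y$ into the corresponding quantities for this subnetwork, with $P$ extended by identities. The function $|z|^2/y$ is jointly convex for $y>0$. By Jensen's inequality, $w_1(P)$ is therefore at least its value on the subnetwork.

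In the hyperbolic plane of curvature $-1$, the area of a bounded region is at most its perimeter. Hence $|S|\le\kappa|\partial S|$, with $\kappa$ depending only on $p$ and $q$. Applying Eqs. (4) and (5) to the subnetwork gives, for all $d\ge16$,

$$\|P\|^2\le\tilde d^{\,\mathsf{minC}(A)},\qquad \tilde d=d\,\big(e^{8\kappa}d\big)^{1/(\lfloor\sqrt d\rfloor-1)}.$$

The function $\mathsf{minC}$ is monotone in $A$. So Eq. (3) gives $\|P\|^2\le\tilde d^{\,k}\,\mathrm{poly}(k)$ for every Pauli operator supported inside an interval of $k$ sites, uniformly in $N$.
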